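# Monotonicity of the Power of the Complex Roy's Largest Root Test in the Dimension and the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, under a linear alternative with fixed noncentrality, the power of the complex Roy's largest root test strictly decreases with the dimension and with the hypothesis degrees of freedom, and strictly increases with the error degrees of freedom. This holds for all sample sizes and significance levels. The corresponding power curves cross at most once, even when the levels differ. The proof combines a count of zeros for the coefficients of the noncentral distribution with a comparison principle for the Painlevé VI equation of the null distribution.

## 1. Introduction

Roy's test in the multivariate analysis of variance (MANOVA) rejects for large values of the largest eigenvalue of a Beta matrix. Its power depends on the noncentrality matrix and on three integers chosen by the experimenter: the dimension $m$, the hypothesis degrees of freedom $n$, and the error degrees of freedom $p$. The test is mainly used against linear alternatives, for which the noncentrality matrix has rank one. One expects an uninformative variable to lower the power and an additional error degree of freedom to raise it. This is not automatic, because the largest root is not a sufficient statistic and its critical value moves with all three integers.

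The dependence on the noncentrality is well understood. Roy and Mikhail [15] showed that the power increases in each noncentrality root, and Matsuda [14] recently proved this for all nontrivial monotone invariant tests. Less is known about $m$, $n$ and $p$. Ghosh [9] and Das Gupta and Perlman [5] proved monotonicity in the degrees of freedom for the $F$ test, which is Roy's test with $\min\{m,n\}=1$. Das Gupta and Perlman [4] showed that the power of the real Wilks test under a linear alternative decreases in $m$ and $n$.

For Roy's test, Johnstone and Nadler [12] and Dharmawansa et al. [6] gave approximate powers. Chamain et al. [2] obtained exact powers for a complex Gaussian signal, with a closed form when $p=m$. Shimizu and Hashiguchi [16] observed numerically that the power decreases with $m$ in the real case, and in [17] they computed exact complex powers by Pieri's formula. However, these expressions do not compare two values of $(m,n,p)$ at a common level, and two of the power curves tabulated in [17] cross. We know of no earlier general comparison for Roy's test with $\min\{m,n\}\ge2$.

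In this study, we prove monotonicity in all three integers for the complex test under linear alternatives. Section 2 shows that an inequality between consecutive coefficients of two noncentral distributions passes to all later coefficients. Section 3 proves the first such inequality, which concerns only the null distributions. Section 4 gives the main theorem, a partial converse, and a consequence for alternatives of higher rank. Section 5 compares the theorem with published exact powers.

## 2. Coefficients of the distribution under a linear alternative

Let $W_1\sim CW_m(n,I_m,\Omega)$ and $W_2\sim CW_m(p,I_m)$ be independent complex Wishart matrices with $p\ge m$. Let $\ell_1>\ell_2>\cdots$ be the nonzero eigenvalues of $W_1(W_1+W_2)^{-1}$, and put $L=\mathrm{diag}(\ell_i)$. We call $d=(m,n,q)$, where $q=p-m$, a *design*, and write
$$M=mn,\qquad S=m+n,\qquad N=m+n+q,\qquad \bar x=1-x .$$

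The null density of the eigenvalues is proportional to
$$\prod_i \ell_i^{|n-m|}(1-\ell_i)^q\prod_{i<j}(\ell_i-\ell_j)^2. \tag{1}$$
By James [11] for $m\le n$ and by [17, Proposition 2] for $m>n$, the noncentral density is the null density multiplied by
$$\mathrm{etr}(-\Omega)\sum_{k=0}^\infty\sum_{\kappa}\frac{(N)_\kappa\, C_\kappa(\Omega)\,C_\kappa(L)}{(n)_\kappa\, C_\kappa(I_m)\,k!}. \tag{2}$$
Here $\kappa$ runs over the partitions of $k$ with at most $\min\{m,n\}$ parts, $C_\kappa$ is the complex zonal polynomial, and $(c)_\kappa=\prod_i(c-i+1)_{\kappa_i}$. Since $(n)_\kappa C_\kappa(I_m)=(m)_\kappa C_\kappa(I_n)$, the distribution is symmetric in $m$ and $n$ for fixed $q$. We therefore assume $m\le n$ in all proofs.

If $\Omega$ has the single nonzero eigenvalue $\theta$, only one-part partitions contribute, and
$$\Pr\nolimits_{d,\theta}(\ell_1\le x)=e^{-\theta}\sum_{k=0}^\infty\frac{\theta^k}{k!}F_k(x),\qquad F_k(x)=c_k\,\mathrm E_0[h_k(L);\,\ell_1\le x]. \tag{3}$$
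Here $c_k=(N)_k\,k!/\{(m)_k(n)_k\}$, and $h_k=C_{(k)}$ is the complete homogeneous symmetric polynomial. Setting $x=1$ shows that each $F_k$ is a distribution function. By homogeneity, $F_k(x)\sim\mathrm{const}\cdot x^{M+k}$ as $x\to0$, and $F_k(x)=x^{M+k}$ if $q=0$. We put
$$\rho_k(x)=F_{k+1}(x)/F_k(x).$$

Quantities belonging to a second design $\tilde d$ carry a tilde. We write $d\succeq\tilde d$ if
$$\min\{m,n\}\le\min\{\tilde m,\tilde n\},\qquad \max\{m,n\}\le\max\{\tilde m,\tilde n\},\qquad q\ge\tilde q,$$
and $d\succ\tilde d$ if in addition one of the inequalities is strict. Any such pair is joined by a chain of the following *elementary steps*:

- **(a)** $\tilde d=(m,n,q-1)$, where $q\ge1$;
- **(b)** $\tilde d=(m,n+1,q)$;
- **(c)** $\tilde d=(m+1,n,q)$, where $m<n$.

We first reduce $F_k$ to a single integral by a standard determinantal argument.

**Lemma 1.** *Let $\pi$ be the monic orthogonal polynomial of degree $m-1$ for the weight $w(t)=t^{n-m}(1-t)^q$ on $[0,x]$. There is a smooth function $\lambda(x)>0$ such that, with $g(t)=\lambda(x)(1-t)^q\pi(t)$,*
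$$F_k(x)=c_k\int_0^x t^{n+k-1}g(t)\,dt .$$
*Moreover $g(x)>0$, and the integral vanishes for $k=-1,\dots,-(m-1)$.*

*Proof.* Let $\Delta=\prod_{i<j}(\ell_j-\ell_i)$. Then $h_k(L)\Delta$ is the alternant with exponents $0,1,\dots,m-2,k+m-1$. Also $\Delta=\det(\pi_{j-1}(\ell_i))$, where the $\pi_j$ are the monic orthogonal polynomials. By Andréief's identity, the integral of $h_k\Delta^2\prod w(\ell_i)$ over $[0,x]^m$ is $m!$ times a triangular determinant. Its diagonal consists of $m-1$ squared norms and $\int_0^xt^{k+m-1}\pi w\,dt$. The last assertions hold because $\pi$ has all its zeros in $(0,x)$ and is orthogonal to polynomials of lower degree. ∎

For $0<x<1$, a real number $a$, and real polynomials $\phi,\psi$ that are not both zero, consider
$$f(s)=\int_0^x t^{s-1}(1-t)^a\phi(t)\,dt+x^s\psi(s),\qquad s>0. \tag{4}$$
For large $s$, the sign of $f$ is that of the leading coefficient of $\psi$. If $\psi=0$ and $\phi(x)\ne0$, it is the sign of $\phi(x)$. The next lemma is a form of the Descartes–Laguerre rule of signs.

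**Lemma 2.** *Suppose that $\phi$ changes sign $i$ times in $(0,x)$ and that $\deg\psi=\nu$, with $\nu=-1$ for $\psi=0$. Then $f$ has at most $i+\nu+1$ zeros, counted with multiplicity.*

*Proof.* This is clear if $\phi=0$. By Rolle's theorem, the operator $\partial_s-\log c$ lowers the number of zeros by at most one. It multiplies the integrand by $\log(t/c)$ and replaces $\psi$ by $\psi'+\psi\log(x/c)$. Apply it once at each sign change $c$ of $\phi$, and $\nu+1$ times with $c=x$. The result is the integral of a nonzero function of constant sign, so it has no zeros. ∎

The two designs in an elementary step can be put in the form (4) simultaneously.

**Lemma 3.** *For each elementary step there are integers $s_0>j\ge0$ and constants $c_k^*>0$, independent of $x$, such that*
$$F_k(x)=c_k^*f(s_0+k),\qquad \tilde F_k(x)=c_k^*\tilde f(s_0+k).$$
*The functions $f$ and $\tilde f$ have the form (4) with $a=q-1$, with $\deg\phi,\deg\tilde\phi\le j$, and with $\psi>0$ and $\tilde\psi\ge0$ independent of $s$. Their coefficients are smooth in $x$, and both functions vanish at $s_0-1,\dots,s_0-j$.*

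*Proof.* Put $I_g(s)=\int_0^xt^{s-1}g(t)\,dt$. By Lemma 1, we may make the following choices.

| Step | $c_k^*$ | $s_0$ | $j$ | $f(s)$ | $\tilde f(s)$ |
|---|---|---|---|---|---|
| (a) | $\tilde c_k$ | $n$ | $m-1$ | $\frac{s+m+q-1}{N-1}I_g(s)$ | $I_{\tilde g}(s)$ |
| (b) | $\frac{c_k}{n+k}$ | $n+1$ | $m-1$ | $(s-1)I_g(s-1)$ | $\frac nN(s+m+q-1)I_{\tilde g}(s)$ |
| (c) | $\frac{c_k}{m+k}$ | $n$ | $m$ | $(s+m-n)I_g(s)$ | $\frac mN(s+m+q)I_{\tilde g}(s)$ |

The stated zeros come from Lemma 1 and, in (c), from the factor $s+m-n$. Integration by parts gives
$$(s+c)I_g(s)=I_{cg-tg'}(s)+x^sg(x),\qquad (s-1)I_g(s-1)=I_{-g'}(s)+x^{s-1}g(x), \tag{5}$$
where the second identity extends its left side to $s>0$. If $c=\deg g$, then $cg-tg'$ has degree less than $c$. This cancellation occurs for $f$ in (a) and for $\tilde f$ in (b) and (c). Hence every polynomial under the integral has degree at most $j+q-1$. Each is divisible by $(1-t)^{q-1}$ when $q\ge1$, which gives the required form. ∎

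**Lemma 4.** *(i) The function $\rho_k$ maps $(0,1)$ onto $(0,1)$ and has a positive derivative.*

*(ii) If $d\succeq\tilde d$, then $\rho_k(x)\ge\tilde\rho_k(x)$. The inequality is strict for an elementary step with $q\ge1$.*

*Proof.* (i) Let $c=F_k'(x)/F_k(x)$. The function $\partial_xI_g-cI_g$ has the form (4) with $\deg\phi\le m-1$ and $\psi=g(x)/x>0$. It vanishes at the $m$ points $n-m+1,\dots,n-1$ and $n+k$. By Lemma 2 it has no other zeros, so it is positive at $n+k+1$. This says that $\rho_k'>0$. Clearly $\rho_k(0+)=0$ and $\rho_k(1)=1$.

(ii) It suffices to treat an elementary step. If $q=0$, both sides equal $x$, so let $q\ge1$. By Lemmas 2 and 3, a linear combination of $f$ and $\tilde f$ that is not identically zero has at most one zero in $(s_0-1,\infty)$, counted with multiplicity. Since $\tilde f$ is positive at $s_0,s_0+1,\dots$, it is positive on $[s_0,\infty)$. It follows that $f/\tilde f$ is constant or strictly monotone there, and we must show that it is strictly increasing. In step (a) this is immediate, since $f/\tilde f\to\infty$.

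For (b) and (c) we use the separation theorem for kernel polynomials [3, Chapter I, Section 7]. If $t_{l,i}$ and $t^*_{l,i}$ are the $i$th smallest zeros of the orthogonal polynomials of degree $l$ for weights $w(t)$ and $tw(t)$ on $[0,x]$, then
$$t_{l,i}<t^*_{l,i}<t_{l+1,i+1}.$$
We have $\tilde w=tw$ in (b) and $w=t\tilde w$ in (c). The function $(1-t)/(x-t)$ exceeds one and increases on $(0,x)$. Hence $\pi(1)/\pi(x)\le\tilde\pi(1)/\tilde\pi(x)$, with strict inequality in (c).

By (5), $\tilde\phi(1)/\tilde\psi=q\bar x^{-q}\tilde\pi(1)/\tilde\pi(x)$. The same formula without tildes holds in (c), and it holds with an extra factor $x$ on the right in (b). Thus $\chi=\phi/\psi-\tilde\phi/\tilde\psi$ satisfies $\chi(1)<0$. The function
$$\frac{f(s)}\psi-\frac{\tilde f(s)}{\tilde\psi}=\int_0^xt^{s-1}(1-t)^{q-1}\chi(t)\,dt$$
has $j$ zeros, so $\chi$ changes sign $j$ times in $(0,x)$. Since $\deg\chi\le j$, it has no zero in $[x,1]$, and $\chi(x)<0$. Therefore $f/\tilde f$ approaches its limit $\psi/\tilde\psi$ from below, and it is strictly increasing. ∎

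Lemma 4 compares two designs at the same critical value. The next result allows different critical values.

**Proposition 1.** *For an elementary step and any $x,\tilde x\in(0,1)$,*
$$\rho_k(x)<\tilde\rho_k(\tilde x)\quad\Longrightarrow\quad\rho_{k+1}(x)<\tilde\rho_{k+1}(\tilde x).$$

*Proof.* The case $q=0$ is trivial, so let $q\ge1$. Write $x_0$ for the given $x$, and choose $x_1<\tilde x$ with $\tilde\rho_k(x_1)=\rho_k(x_0)=:\rho$. By Lemma 4 we have $x_0<x_1$, and it suffices to prove $\rho_{k+1}(x_0)\le\tilde\rho_{k+1}(x_1)$.

For $x\in[x_0,x_1]$ we have $\tilde\rho_k(x)\le\rho\le\rho_k(x)$, and the outer terms are distinct. Hence the equations
$$\xi F_k(x)+\tilde\xi\tilde F_k(x)=1,\qquad \xi F_{k+1}(x)+\tilde\xi\tilde F_{k+1}(x)=\rho$$
have unique smooth solutions $\xi(x),\tilde\xi(x)$. They are positive on $(x_0,x_1)$, and $\tilde\xi(x_0)=\xi(x_1)=0$.

Put $\Phi=\xi f+\tilde\xi\tilde f$. The derivative $\partial_x\Phi$ has the form (4), with a polynomial of degree at most $j$ under the integral. The polynomial multiplying $x^s$ is linear, with leading coefficient $(\xi\psi+\tilde\xi\tilde\psi)/x>0$. By construction, $\partial_x\Phi$ vanishes at the $j+2$ points
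$$s_0-j,\ \dots,\ s_0-1,\quad s_0+k,\quad s_0+k+1 .$$
By Lemma 2 it has no other zeros, so it is positive at $s_0+k+2$. Thus $c^*_{k+2}\Phi(s_0+k+2)$ increases from $\rho\,\rho_{k+1}(x_0)$ at $x_0$ to $\rho\,\tilde\rho_{k+1}(x_1)$ at $x_1$. ∎

## 3. Comparison of the null distributions

In this section, a prime denotes $d/dx$ and a dot denotes $x\bar x\,d/dx$. Put
$$\sigma=\dot F_0/F_0,\qquad \mu=M-\sigma,\qquad A=-\sigma',\qquad y=-\dot\sigma=x\bar xA,\qquad D=\mu-xA=\mu-y/\bar x .$$
If $f_0$ denotes the expression (1), direct differentiation gives
$$\sum_i\frac{\partial}{\partial\ell_i}\{\ell_i(1-\ell_i)f_0\}=(M-N\,\mathrm{tr}L)f_0 .$$
Integrating over $[0,x]^m$, we obtain $\dot F_0=M(F_0-F_1)$, that is,
$$\sigma=M(1-\rho_0). \tag{6}$$
In particular, $A>0$ on $(0,1)$ by Lemma 4.

By (1), $F_0$ is $x^M$ times a polynomial that is positive on $[0,1]$, and $F_0'$ vanishes to exact order $q$ at $1$. Hence $\sigma$ is a rational function without poles on $[0,1]$. It equals $M$ at $0$ and vanishes to exact order $q+1$ at $1$.

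Haine and Semengue [10] and Forrester and Witte [8] showed that $F_0$ is governed by the sixth Painlevé equation. We need inequalities for this particular solution as well as the equation, so we derive both from a discrete weight. Related dualities between continuous and discrete ensembles appear in Borodin and Olshanski [1]. Filipuk and Van Assche [7] obtained Painlevé VI for hypergeometric weights from recurrence relations and the Toda equations, and we follow the same approach.

Let the subscripts $\pm$ refer to the designs $d_\pm=(m\pm1,n\pm1,q\mp1)$, with $\sigma_-=0$ if $m=1$. Put
$$z=\sigma-\sigma_-,\qquad z_+=\sigma_+-\sigma,\qquad \Lambda=Nx-S,\qquad h=2y-x\sigma .$$

**Lemma 5.** *If $q\ge1$, then $D>0$ on $(0,1)$ and*
$$\dot D=D(z_+-z),\qquad \dot z=z(z+\Lambda+\bar x)-h,\qquad \dot z_+=h-z_+(z_++\Lambda-\bar x). \tag{7}$$

*Proof.* The designs $d_-,d,d_+$ share the values $a=n-m$ and $p$. Let $\varpi(u)=(a+u)!\,\bar x^u/u!$ for $u=0,\dots,p-1$. By Andréief's identity, $F_0$ is proportional to the determinant with entries
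$$\int_0^xt^{a+i+l}(1-t)^{p-1-l}dt=\frac{(p-l-1)!}{(a+i+p)!}\,\frac{x^{a+i+l+1}}{\bar x^{\,l}}\sum_{u=0}^{p-1}(a+u+1)_i\,(u-l+1)_l\,\varpi(u),$$
where $0\le i,l<m$. The equality is the negative binomial expansion of the incomplete beta function. Therefore
$$F_0=\mathrm{const}\cdot x^M\,\bar x^{-\binom m2}H_m,\qquad H_m=\det\Big(\sum_uu^{i+l}\varpi(u)\Big)_{i,l=0}^{m-1}.$$

Let $uQ_j=Q_{j+1}+\mathsf b_jQ_j+\mathsf a_jQ_{j-1}$ be the recurrence of the monic orthogonal polynomials for $\varpi$, and put $\mathsf B_j=\sum_{i<j}\mathsf b_i$. Here $\mathsf a_0=\mathsf a_p=0$, and $\mathsf a_j>0$ for $0<j<p$. With $\partial=\bar x\,d/d\bar x$, the standard Toda equations are
$$\partial\log H_j=\mathsf B_j,\qquad \partial\mathsf B_j=\mathsf a_j,\qquad \partial\log\mathsf a_j=\mathsf b_j-\mathsf b_{j-1},$$
the last for $0<j<p$. The first two give, for $0\le m\le p$,
$$\mathsf B_m=\binom m2-M+\frac\mu x,\qquad \mathsf a_m=\frac{\bar xD}{x^2}=\frac{\bar x\mu-y}{x^2}. \tag{8}$$
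Thus $D>0$ when $q\ge1$, and the third Toda equation becomes $\dot D=D(z_+-z)$.

Now allow $1\le m\le p$. Put $j=m-1$, $Q=Q_j$ and $\langle\varphi\rangle=\sum\varphi\varpi/\sum Q^2\varpi$. A shift of the summation index gives
$$\big\langle u(p-u)Q(u-1)Q(u)\big\rangle=\bar x\,\big\langle(u+a+1)(p-1-u)Q(u+1)Q(u)\big\rangle .$$
We have $Q=u^j-\mathsf B_ju^{j-1}+\cdots$, $\langle u^jQ\rangle=1$ and $\langle u^{j+1}Q\rangle=\mathsf B_{j+1}$. Taylor's formula and orthogonality then show that $\langle u^iQ(u\pm1)Q(u)\rangle$ equals $1$, $\mathsf b_j\pm j$ and $X\pm Z$ for $i=0,1,2$, respectively, where
$$X=\mathsf a_m+\mathsf a_j+\mathsf b_j^2+\binom j2,\qquad Z=j\mathsf b_j+\mathsf B_j .$$
Consequently,
$$xX-(2-x)Z=p(\mathsf b_j-j)-\bar x\{(a+1)(p-1)+(p-a-2)(\mathsf b_j+j)\}. \tag{9}$$
With $\zeta=\mu-\mu_-=S-1-z$, formula (8) yields
$$x\mathsf b_j=\zeta-nx,\qquad x\mathsf B_j=\mu_-+x\Big\{\binom j2-M_-\Big\},\qquad x^2(\mathsf a_m+\mathsf a_j)=\bar x(2\mu_-+\zeta)-y-y_- .$$
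Multiply (9) by $x$ and substitute these expressions, using $a+1=n-j$ and $M_-=j(n-1)$. The result is
$$y+y_-=x\sigma_-+(\zeta-S+1)(\zeta-Nx)=x\sigma_-+z(z+\Lambda+1).$$
Since $\dot z=y_--y$, this is the second equation in (7). The same identity for $d_+$ gives the third. ∎

We now regard $y$ as a function of $\sigma$, and define
$$v=\frac\sigma y,\qquad b=x+\frac\sigma A=x(1+v\bar x),\qquad E=Nb-S,$$
$$r=-\frac{\dot A}A=y_\sigma+1-2x,\qquad K=2-y_{\sigma\sigma}.$$
Note that $1-b=\bar x(1-xv)$. Equation (10) below is the $\sigma$-form of Painlevé VI.

**Proposition 2.** *On $(0,1)$, the functions $E$, $r$, $1-b$ and $D$ are nonnegative, and*
$$E^2=r^2+4(1-b)D, \tag{10}$$
$$K=\frac{v(NE+2\mu)+2}{A}, \tag{11}$$
$$2(1-xv)\le v(E+r)\le S(1-xv). \tag{12}$$

*Proof.* If $q=0$, then $\sigma=M\bar x$, $xv=b=1$, $E=r=D=0$ and $K=2+2/M$, so all the assertions hold. Let $q\ge1$.

Lemma 4(ii) and (6) give $0\le\sigma_-\le\sigma M_-/M$. Since $M-M_-=S-1$ and $S(S-1)\ge2M$, it follows that
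$$2\sigma/S\le z\le\sigma. \tag{13}$$
In the same way, $z_+>0$.

Put $P=Ar=-\dot A$, $C=A(1-b)=\bar xA-\sigma$, $U=Dz_+/x$ and $V=Dz/x$. The definitions give $\dot D=xP$, $\dot C=-\bar xP$ and $AE=N\sigma+\Lambda A$. From (7) we obtain
$$U-V=P,\qquad \dot U=-\Lambda U+R,\qquad \dot V=\Lambda V-R,\qquad\text{where } R=hD/x-zU .$$
Hence $U+V$ and $AE$ have the same dot derivative $-\Lambda P$. Likewise, $zU/x$ and $AC$ have the same dot derivative $-hP/x$. All four functions vanish at $x=1$, so
$$U+V=AE,\qquad zU=xAC,\qquad UV=ACD. \tag{14}$$
This proves $E>0$, $C>0$ and (10). It also gives $v(E+r)=2(1-xv)\sigma/z$, so (12) follows from (13).

Next, $\dot P=-\Lambda AE+2R$, and $R=D(C+\bar xA)-xAC$ by (14). Using $P^2=A^2E^2-4ACD$, we find
$$\dot r=\frac{A\dot P+P^2}{A^2}=\frac{\sigma(NE+2\mu)}A-2y. \tag{15}$$
Since also $\dot r=-yy_{\sigma\sigma}-2x\bar x$, this proves (11).

It remains to show that $r\ge0$. The rational function $P$ is positive near $0$, because $D(0)=0<D$ and $\dot D=xP$. It is positive near $1$, because $A(1)=0<A$ and $\dot A=-P$. Suppose that $r<0$ on a maximal interval $(x_1,x_2)$. Then $0<x_1<x_2<1$ and $\dot r(x_1)\le0\le\dot r(x_2)$.

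At a zero of $r$, equation (10) and the identity $N(1-b)=q-E$ give $(NE+2D)^2=4D(Nq+D)$. At such a point, (15) becomes
$$\frac{\dot r}{2y}=\frac\sigma{\bar x}\left\{\frac{\sqrt{D(Nq+D)}}{xA^2}+\frac1A\right\}-1 .$$
On $(x_1,x_2)$, the function $A$ increases, $D$ decreases, and $(\sigma/\bar x)'=-C/\bar x^2<0$. The right side is therefore strictly smaller at $x_2$ than at $x_1$, which is a contradiction. ∎

To compare designs, define a continuous function $Y$ on $[0,1]$ by
$$Y(\sigma/M)=y/M^2 .$$
It is smooth and positive in the interior and vanishes at both ends. Moreover, $Y(\tau)/\tau\to(q+1)/M$ as $\tau\to0$. Since $d\log F_0=-\sigma\,d\sigma/y$, equation (6) gives
$$-\log F_0(x)=\int_0^{1-\rho_0(x)}\frac{\tau\,d\tau}{Y(\tau)}. \tag{16}$$

**Proposition 3.** *For an elementary step, $\tilde Y\le Y$ on $[0,1]$. Consequently, for $x,\tilde x\in(0,1)$,*
$$F_0(x)\le\tilde F_0(\tilde x)\quad\Longrightarrow\quad\rho_0(x)<\tilde\rho_0(\tilde x).$$

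*Proof.* The slopes at zero show that $\tilde Y(\tau)<Y(\tau)$ for small $\tau>0$. The second assertion therefore follows from the first and (16).

Suppose that $\tilde Y-Y$ has a positive maximum. Evaluate the quantities of each design at the maximizing value of $\tau$, and put $\eta=M/\tilde M\le1$. Then
$$\sigma=\eta\tilde\sigma,\qquad\mu=\eta\tilde\mu,\qquad y<\eta^2\tilde y,\qquad y_\sigma=\eta\tilde y_{\tilde\sigma},\qquad K\le\tilde K .$$
Since $\rho_0(x)=\tilde\rho_0(\tilde x)$, Lemma 4 gives $x\le\tilde x$. It follows that
$$v>\tilde v/\eta,\qquad D>\eta\tilde D,\qquad r-\eta\tilde r=(1-\eta)(1-2x)+2\eta(\tilde x-x). \tag{17}$$
Put $\omega=v\bar x/(1+v\bar x)$, so that $\omega>\tilde\omega$ and $\sigma/A=\omega b$. Then (11) can be written as
$$\sigma K=\omega\{vE(E+S)+2b(1+v\mu)\}. \tag{18}$$
We show in each case that $K>\tilde K$, which is a contradiction.

*Steps (b) and (c).* Here $\eta$ is $n/(n+1)$ or $m/(m+1)$, so $\eta\tilde S\le S$ and $\eta\tilde N\le N<\tilde N$. We claim that
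$$\eta\tilde E\le E+\varepsilon,\qquad\text{where }\varepsilon=(1-\eta)\max\{2x-1,0\}. \tag{19}$$
If $b\ge\tilde b$, then $E=q-N(1-b)\ge\tilde E$. If $b<\tilde b$, then (17) gives $\eta\tilde r\le r+\varepsilon$ and $\eta^2(1-\tilde b)\tilde D\le(1-b)D$. In that case (19) follows from (10) and the triangle inequality.

Suppose that $x\le1/2$. Then $E\ge\eta\tilde E$ and $Nb=E+S\ge\eta(\tilde E+\tilde S)=\eta\tilde N\tilde b$, so $b\ge\eta\tilde b$. By (17) and (18), $\sigma K>\eta\tilde\sigma\tilde K=\sigma\tilde K$.

Suppose that $x>1/2$. Then $x(1-x)\ge\tilde x(1-\tilde x)$, so $A<\eta^2\tilde A$ and $\tilde v/\tilde A<\eta^3v/A$. By (11), it suffices to prove that $\eta^3(\tilde N\tilde E+2\tilde\mu)\le NE+2\mu$. From (19),
$$\begin{aligned}NE+2\mu-\eta^3(\tilde N\tilde E+2\tilde\mu)&\ge(1-\eta)\{NE+2(1+\eta)\mu-\eta N(2x-1)\}\\&\ge\eta(1-\eta)\{NE+4\mu-N(2x-1)\}.\end{aligned}$$
Comparison with the design $(m,n,0)$ in Lemma 4 gives $\mu\ge Mx$. If $N\le4M$, then $4\mu\ge Nx\ge N(2x-1)$. If $N>4M$, then $N>2S$, and $E\ge Nx-S\ge N(x-\tfrac12)\ge2x-1$. In both cases the last expression in braces is nonnegative.

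*Step (a).* Here $\eta=1$, $S=\tilde S$ and $N=\tilde N+1$. If $b\ge\tilde b$, then $E>\tilde E$, and (18) gives $K>\tilde K$. Assume therefore that $b<\tilde b$.

We use induction on $q$. The design $(m,n,0)$ has $Y(\tau)=\tau(1-\tau)/M$, so we may assume that $\tilde Y(\tau)\ge\tau(1-\tau)/M$. This means that $\tilde v\mu\le M$, and hence
$$J:=1+\tilde v\mu\le S^2 .$$
Holding the numbers $\tilde v,\tilde y,\tilde r,\mu$ fixed, define for $x\le t\le\tilde x$
$$r_t=\tilde r+2(\tilde x-t),\qquad \beta_t=\bar t\mu-\tilde y,\qquad \gamma_t=1-t\tilde v .$$
These are nonnegative at $t=\tilde x$ by Proposition 2, and they are positive for $t<\tilde x$. Put
$$E_t=\sqrt{r_t^2+4\beta_t\gamma_t},\qquad b_t=t(1+\tilde v\bar t),\qquad \omega_t=\frac{\tilde v\bar t}{1+\tilde v\bar t},\qquad T(t)=\omega_tE_t(E_t+S)+2t\bar tJ .$$
By (10) and (18), $E_{\tilde x}=\tilde E$ and $\tilde vT(\tilde x)=\sigma\tilde K$.

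Since $b_x<b<b_{\tilde x}$, there is $t_0\in(x,\tilde x)$ with $b_{t_0}=b$. We have $r=r_x\ge r_{t_0}$ and
$$(1-b)D=\gamma_{t_0}\bar t_0\,(\mu-y/\bar x)\ge\gamma_{t_0}\beta_{t_0},$$
so $E\ge E_{t_0}$. As $\omega>\omega_{t_0}$, equation (18) gives $\sigma K>\tilde vT(t_0)$. It is thus enough to prove that $T$ is decreasing.

Let $G_t=r_t+\tilde v\beta_t+\mu\gamma_t$. Then $dE_t^2/dt=-4G_t$ and $dG_t/dt=-2J$. We claim that
$$\tilde vG_t\ge J\gamma_t,\qquad SG_t\ge JE_t. \tag{20}$$
First take $t=\tilde x$. The left inequality in (12) gives $E_t^2-r_t^2\le2\tilde v\beta_t(E_t+r_t)$, and hence $E_t\le r_t+2\tilde v\beta_t$. Using that inequality of (12) again, we get $\gamma_t\le\tilde v(r_t+\tilde v\beta_t)$, which is the first part of (20). The right inequality in (12) gives
$$JE_t=E_t+\mu\tilde vE_t\le r_t+2\tilde v\beta_t+S\mu\gamma_t\le SG_t .$$
Both parts of (20) persist for $t<\tilde x$, because
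$$\frac d{dt}(\tilde vG_t-J\gamma_t)=-\tilde vJ<0,\qquad \frac d{dt}(S^2G_t^2-J^2E_t^2)=-4JG_t(S^2-J)\le0 .$$

Finally, $\omega_t$ is decreasing and $\omega_t(1+\gamma_t/\tilde v)=\bar t$. By (20), for $t<\tilde x$,
$$\frac12\frac{dT}{dt}\le-\omega_t\Big(2G_t+\frac{SG_t}{E_t}\Big)+(1-2t)J\le-\bar tJ+(1-2t)J=-tJ<0 .$$
Thus $K>\tilde K$ in this case also. ∎

## 4. Monotonicity of the test power

Let $\mathcal P_d(\alpha,\theta)$ be the power of the level $\alpha$ test against the linear alternative with noncentrality $\theta$. Propositions 1 and 3 yield the main result.

**Theorem 1.** *Let $d\succ\tilde d$ and $x,\tilde x\in(0,1)$.*

*(i) If $F_k(x)\le\tilde F_k(\tilde x)$, then $F_{k+1}(x)<\tilde F_{k+1}(\tilde x)$.*

*(ii) If $\Pr_{d,\theta_0}(\ell_1>x)\ge\Pr_{\tilde d,\theta_0}(\ell_1>\tilde x)$ for some $\theta_0\ge0$, then*
$$\Pr\nolimits_{d,\theta}(\ell_1>x)>\Pr\nolimits_{\tilde d,\theta}(\ell_1>\tilde x)\qquad\text{for all }\theta>\theta_0 .$$

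*In particular, $\mathcal P_d(\alpha,\theta)>\mathcal P_{\tilde d}(\alpha,\theta)$ for all $0<\alpha<1$ and $\theta>0$. As a function of $(m,n,p)$ with $p\ge m$, the power is strictly decreasing in $m$, strictly decreasing in $n$, and strictly increasing in $p$.*

*Proof.* (i) Consider first an elementary step. Let $i\le k$ be the least index with $F_i(x)\le\tilde F_i(\tilde x)$. If $i=0$, then $\rho_0(x)<\tilde\rho_0(\tilde x)$ by Proposition 3. If $i\ge1$, then $\rho_{i-1}(x)<\tilde\rho_{i-1}(\tilde x)$ by the choice of $i$. In both cases Proposition 1 gives $\rho_k(x)<\tilde\rho_k(\tilde x)$, which proves the assertion. For a chain of steps, choose the critical value of each intermediate design so that its $k$th coefficient equals $F_k(x)$, and apply the result step by step.

(ii) Put $\delta_k=\tilde F_k(\tilde x)-F_k(x)$ and $\Psi(\theta)=\sum_k\delta_k\theta^k/k!$. By (3), the difference of the two rejection probabilities is $e^{-\theta}\Psi(\theta)$. Since $\Psi(\theta_0)\ge0$, there is a least $i$ with $\delta_i\ge0$. By (i), $\delta_k>0$ for all $k>i$. If $\theta_0=0$, then $i=0$ and the assertion is immediate. If $\theta_0>0$, it follows because $\theta^{-i}\Psi(\theta)$ is strictly increasing on $(0,\infty)$.

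For the last statement, note that raising $m$ with $p$ fixed replaces $(m,n,q)$ by $(m+1,n,q-1)$. ∎

Part (ii) says that the largest root is more informative about $\theta$ under $d$ than under $\tilde d$, in the ordering of Lehmann [13]. The theorem also shows that the power decreases when $m$ and $p$ are both raised by one.

**Remark 1.** The power inequality can be averaged over any distribution of $\theta$ common to both designs. For a rank-one Gaussian signal, $\theta$ is the signal-to-noise ratio times a $\mathrm{Gamma}(n)$ variable. The detection probability studied in [2] therefore decreases in $m$ and increases in $p$.

For testing independence with a single nonzero canonical correlation $\varrho$, the noncentrality is $\varrho^2/(1-\varrho^2)$ times a $\mathrm{Gamma}(N)$ variable. Adding an irrelevant variable to either set leaves $N$ fixed and strictly lowers the power.

The next two corollaries concern alternatives of higher rank and the necessity of the ordering.

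**Corollary 1.** *Let $d\succ\tilde d$ and $0<\alpha<1$, and let the two noncentrality matrices have the same nonzero eigenvalues. There are constants $0<t_1<t_2$, depending only on $d,\tilde d,\alpha$, such that the level $\alpha$ test is strictly more powerful under $d$ whenever $0<\mathrm{tr}\,\Omega<t_1$ or $\mathrm{tr}\,\Omega>t_2$.*

*Proof.* By (2), $\Pr(\ell_1\le x)=\mathrm{etr}(-\Omega)\sum_{k,\kappa}F_\kappa(x)C_\kappa(\Omega)/k!$, where
$$F_\kappa(x)=\frac{(N)_\kappa}{(n)_\kappa}\,\mathrm E_0\!\left[\frac{C_\kappa(L)}{C_\kappa(I_m)};\,\ell_1\le x\right]$$
is a distribution function. Also $C_\kappa(\Omega)\ge0$ and $\sum_\kappa C_\kappa(\Omega)=(\mathrm{tr}\,\Omega)^k$. Let $x,\tilde x$ be the critical values. The difference of the powers is $\delta_1\,\mathrm{tr}\,\Omega+O((\mathrm{tr}\,\Omega)^2)$, and $\delta_1>0$ by Theorem 1(i). This proves the assertion for small trace.

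Next, $1\le(N)_\kappa/(n)_\kappa\le(k+1)^{mN}$ and $\ell_m^k\le C_\kappa(L)/C_\kappa(I_m)\le\ell_1^k$. Hence, for each $0<x_*<x$, there is $c>0$ with $c\,x_*^k\le F_\kappa(x)\le(k+1)^{mN}x^k$ for all $\kappa$. Summing, we obtain
$$\log\Pr(\ell_1\le x)=-\{1-x+o(1)\}\,\mathrm{tr}\,\Omega \tag{21}$$
uniformly as $\mathrm{tr}\,\Omega\to\infty$. Since $\rho_0(x)<\tilde\rho_0(\tilde x)\le\rho_0(\tilde x)$, we have $x<\tilde x$, and the assertion for large trace follows. ∎

**Corollary 2.** *If $\mathcal P_d(\alpha,\theta)\ge\mathcal P_{\tilde d}(\alpha,\theta)$ for all $\alpha$ and $\theta$, then $mn\le\tilde m\tilde n$ and $q\ge\tilde q$. Hence, for two designs with the same $m$ or the same $n$, this uniform inequality holds if and only if $d\succeq\tilde d$.*

*Proof.* By (21), the critical values satisfy $x\le\tilde x$ at every level, so $F_0\ge\tilde F_0$ on $(0,1)$. The function $F_0$ vanishes to order $mn$ at $0$, and $1-F_0$ vanishes to order $q+1$ at $1$. This gives the two necessary conditions. Sufficiency is Theorem 1. ∎

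## 5. Numerical illustration

Table 1 lists the exact powers reported in [17, Table 2], with the designs written in the present notation.

**Table 1.** Exact power at level $0.05$, taken from [17].

| Design | $m$ | $n$ | $q$ | $\theta=10$ | $\theta=20$ | $\theta=30$ |
|---|---|---|---|---|---|---|
| $d_1$ | 3 | 2 | 3 | 0.430 | 0.770 | 0.926 |
| $d_2$ | 3 | 2 | 9 | 0.677 | 0.961 | 0.997 |
| $d_3$ | 3 | 4 | 7 | 0.407 | 0.783 | 0.946 |
| $d_4$ | 7 | 3 | 5 | 0.208 | 0.452 | 0.678 |
| $d_5$ | 10 | 2 | 8 | 0.271 | 0.590 | 0.823 |

We have $d_2\succ d_i$ for all $i\ne2$, and $d_3\succ d_4$. The table agrees with these five comparisons, and Theorem 1 extends them to every level and every $\theta>0$. The designs $d_1$ and $d_3$ have the same $m$ and are not ordered, so by Corollary 2 neither is uniformly more powerful. Their power curves cross between $\theta=10$ and $\theta=20$.

## Conclusion

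We proved that the power of the complex Roy's test under a linear alternative is strictly monotone in the dimension and in both degrees of freedom, at every level and sample size. Among designs with a common dimension or common hypothesis degrees of freedom, this determines exactly when one design is uniformly more powerful than another.

Two cases remain open. For alternatives of higher rank, we obtained the comparison only when the trace of the noncentrality matrix is small or large. For the real test, the determinantal identities behind Lemmas 1 and 5 are not available, so a different argument is needed.
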